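\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eee}{\mathrm{e}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\BF}{\mathcal{BF}}

\title{From Taylor to Bernstein: An elementary proof of the\\ product theorem for variograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Porcu and Schilling proved that $g_1(x^\alpha)g_2(x^\beta)$ is a Bernstein function whenever $g_1,g_2$ are Bernstein functions, $\alpha,\beta\geq0$ and $\alpha+\beta\leq1$. We reduce this theorem to the fact that a product of non-negative increasing functions is increasing. The reduction needs only Taylor's formula and one first-order identity of Hirschman--Widder type. It uses no integral representation and no closure property of completely monotone functions. Combined with the Schoenberg--Bochner theorem, it gives the corresponding statement for variograms.

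\medskip
\noindent\textit{Keywords:} Bernstein functions; isotropy; Taylor polynomials; variograms
\end{abstract}

\section{Introduction}

Since the work of Schoenberg \cite{schoe38} and Bochner \cite{bochner}, Bernstein functions have been the main source of isotropic models for the increments of a random field. In spatial statistics, the variance of these increments is described by a \textit{variogram}. As in \cite{PS}, we use this name for any even function $\gamma\colon\real^d\to\real$ with $\gamma(0)\geq0$ such that
\begin{equation}\label{eq:variogram}
\sum_{i,j=1}^n c_ic_j\,\gamma(\xi_i-\xi_j)\leq0
\qquad\text{for all } \xi_i\in\real^d,\ c_i\in\real \text{ with } \sum_{i=1}^n c_i=0.
\end{equation}
Sums, positive multiples, pointwise limits and linear changes of variable preserve this class. Products do not: $|\xi|^2$ is a variogram, but $|\xi|^4$ is not.

Ma \cite{ma07} determined when the product of two exponential models of a homogeneous function is a variogram, and he studied products of isotropic variograms built from Bernstein functions in \cite{ma09}. Earlier, Berg, Boyadzhiev and deLaubenfels \cite{BBL} had shown that $g(x^{1/n})^n$ belongs to the class $\BF$ of Bernstein functions if $g$ does. The main theorem of Porcu and Schilling \cite{PS}, Theorem 10, is the general rule
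\begin{equation}\label{eq:main}
g_1,g_2\in\BF,\quad \alpha,\beta\geq0,\quad \alpha+\beta\leq1
\quad\Longrightarrow\quad g_1(x^\alpha)\,g_2(x^\beta)\in\BF.
\end{equation}

Their proof factorizes the derivative of the product; see also \cite{ssv}, Chapter 3, and, for generalized Bernstein functions, \cite{KP25}, Proposition 5.1. It is brief because it draws on three earlier results:
\begin{enumerate}
\item[(a)] $g(x)/x$ is completely monotone for every $g\in\BF$;
\item[(b)] a completely monotone function of a Bernstein function is completely monotone;
\item[(c)] a product of completely monotone functions is completely monotone.
\end{enumerate}
These are usually obtained from Bernstein's representation theorem or from the higher-order rules of Leibniz and Fa\`a di Bruno.

In this note, we prove \eqref{eq:main} from the definition of $\BF$. The idea is to look at the Taylor polynomials of a function, centred at $x$ and evaluated at the origin. A function is in $\BF$ exactly when these values are non-negative and increasing in $x$, and these two properties survive multiplication and the substitution $x\mapsto x^\alpha$. Results (b) and (c) are not needed, and the place of (a) is taken by the sign of a Lagrange remainder. The product and chain rules are used for first derivatives only.

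The closest precedent for the method is a note by Hirschman and Widder \cite{HW}. They show, for certain kernels, that $f(\alpha t)g(\beta t)$ is the convolution transform of a positive measure if $f$ and $g$ are, where $\alpha,\beta>0$ and $\alpha+\beta\leq1$. The identity on which they build is, after the substitution $x=\eee^t$, the case $j=k=n$ of formula \eqref{eq:key} below. What we add is that, once the three indices may differ, the induction involves nothing but Taylor polynomials, so that no transform has to be represented or inverted.

Section \ref{sec2} describes $\BF$ in terms of Taylor polynomials. Section \ref{sec3} contains the proof of \eqref{eq:main} and its consequences for variograms. A reader interested only in \eqref{eq:main} needs formula \eqref{eq:telescope}, Lemma \ref{lem:taylor} and Theorem \ref{thm:main}.

\section{Bernstein functions and Taylor polynomials}\label{sec2}

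Throughout, \textit{increasing} means non-decreasing.

\begin{defn}
An infinitely differentiable function $f\colon(0,\infty)\to\real$ is a \textit{Bernstein function}, $f\in\BF$, if $f\geq0$ and $(-1)^{n-1}f^{(n)}\geq0$ for all $n\geq1$.
\end{defn}

For $f\in C^\infty(0,\infty)$ and $n\geq1$, set
\[
T_nf(x):=\sum_{i=0}^{n-1}\frac{(-x)^i}{i!}f^{(i)}(x),\qquad x>0,
\]
so that $T_1f=f$ and $T_2f=f-xf'$. On differentiation the sum telescopes, and we get
\begin{equation}\label{eq:telescope}
(T_nf)'(x)=\frac{(-x)^{n-1}}{(n-1)!}f^{(n)}(x)
=\frac nx\bigl(T_nf(x)-T_{n+1}f(x)\bigr).
\end{equation}

\begin{lemma}\label{lem:taylor}
A function $f\in C^\infty(0,\infty)$ is in $\BF$ if and only if $T_nf$ is non-negative and increasing for every $n\geq1$.
\end{lemma}

\begin{proof}
By \eqref{eq:telescope}, $T_nf$ is increasing if and only if $(-1)^{n-1}f^{(n)}\geq0$. Since $T_1f=f$, it only remains to show that $T_nf\geq0$ for $f\in\BF$. If $0<y<x$, the Lagrange remainder $(y-x)^nf^{(n)}(\theta)/n!$, $y<\theta<x$, is non-positive. Taylor's formula therefore gives
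\[
0\leq f(y)\leq\sum_{i=0}^{n-1}\frac{(y-x)^i}{i!}f^{(i)}(x),
\]
and the right-hand side tends to $T_nf(x)$ as $y\downarrow0$.
\end{proof}

The material of this section is classical. The sums $T_nf$ occur in Williamson's inversion formula for multiply monotone functions; see \cite{will} and \cite{MN}, Proposition 3.1. A recursion of the type \eqref{eq:telescope} is used for generalized Stieltjes functions in \cite{KP17}, Lemma 2.1. The inequalities $T_nf\geq0$ are equivalent to the complete monotonicity of $f(x)/x$, but we will not use this.

\section{Variograms and their products}\label{sec3}

The result which motivated \cite{PS} is Theorem 3(i) of \cite{ma07}. We state it here and recover it at the end of the section.

\begin{theorem}[\cite{ma07}]\label{thm:ma}
Fix $a_1,a_2>0$ and let $\gamma\colon\real^d\to\real$ satisfy $\gamma(t\xi)=t\gamma(\xi)$ for all $t>0$ and $\xi\in\real^d$. The function
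\[
\Gamma(\xi):=\bigl(1-\eee^{-a_1\gamma(\xi)}\bigr)\bigl(1-\eee^{-a_2\gamma(\xi)}\bigr)
\]
is a variogram precisely when $\gamma(\xi)=|A\xi|$ for some $d\times d$ matrix $A$.
\end{theorem}

To pass from Bernstein functions to variograms, we quote the theorem of Schoenberg \cite{schoe38} and Bochner \cite{bochner}, page 99. It plays no role in the proof of \eqref{eq:main}.

\begin{lemma}\label{lem:scho}
Let $g\colon[0,\infty)\to\real$ be continuous. Then $\xi\mapsto g(|\xi|^2)$ is a variogram on $\real^d$ for every $d\in\mathbb N$ if and only if the restriction of $g$ to $(0,\infty)$ is in $\BF$.
\end{lemma}

We now come to the main result.

\begin{theorem}[\cite{PS}]\label{thm:main}
If $g_1,g_2\in\BF$, $\alpha,\beta\geq0$ and $\alpha+\beta\leq1$, then $h(x):=g_1(x^\alpha)g_2(x^\beta)$ is in $\BF$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:taylor}, the products
\[
p_{j,k}(x):=(T_jg_1)(x^\alpha)\cdot(T_kg_2)(x^\beta),\qquad j,k\geq1,
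\]
are non-negative and increasing. By the same lemma, it suffices to show that each $T_nh$ is a convex combination of the $p_{j,k}$ with $j,k\leq n$.

For $n=1$, we have $T_1h=p_{1,1}$. For the step from $n$ to $n+1$, note that $T_{n+1}h=T_nh-\frac xn(T_nh)'$ by \eqref{eq:telescope}. If we apply the same linear operation to $p_{j,k}$ and use \eqref{eq:telescope} for each of the two factors, we find
\begin{equation}\label{eq:key}
p_{j,k}-\frac xn\,p_{j,k}'
=\frac{\alpha j}{n}\,p_{j+1,k}+\frac{\beta k}{n}\,p_{j,k+1}
+\Bigl(1-\frac{\alpha j+\beta k}{n}\Bigr)p_{j,k}.
\end{equation}
For $j,k\leq n$, we have $\alpha j+\beta k\leq n$, so the right-hand side is a convex combination of products with indices at most $n+1$. This completes the induction.
\end{proof}

In view of Lemma \ref{lem:scho}, the next statement covers all continuous isotropic variograms $g_i(|\xi|^2)$ which are valid in every dimension; compare \cite{PS}, Corollary 11. It also allows a jump at the origin (a nugget effect), a possibility pointed out in \cite{ma12}. We use the convention $0^0=1$.

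\begin{corollary}\label{cor:variogram}
Let $g_1,g_2\in\BF$ be extended to the origin by values $0\leq g_i(0)\leq g_i(0+)$, and let $\alpha,\beta\geq0$, $\alpha+\beta\leq1$. For every $d\in\mathbb N$ and every $d\times d$ matrix $A$,
\[
\xi\mapsto g_1(|A\xi|^{2\alpha})\,g_2(|A\xi|^{2\beta})
\]
is a variogram on $\real^d$.
\end{corollary}

\begin{proof}
The function $h(x)=g_1(x^\alpha)g_2(x^\beta)$ is non-negative and increasing on $[0,\infty)$, and it is a Bernstein function on $(0,\infty)$ by Theorem \ref{thm:main}. Thus $h=h_0+c\mathbf 1_{(0,\infty)}$, where $c=h(0+)-h(0)\geq0$ and $h_0$ is a Bernstein function which is continuous at $0$. Applying Lemma \ref{lem:scho} to $h_0(x)+c(1-\eee^{-mx})$ and letting $m\to\infty$, we see that $h(|\xi|^2)$ is a variogram. Hence so is $h(|A\xi|^2)$.
\end{proof}

\begin{remark}
(i) The proof of Theorem \ref{thm:main} is the same for $m$ factors; compare \cite{PS}, Remark 12. Let $g_i\in\BF$, $\alpha_i\geq0$ and $\sum_{i=1}^m\alpha_i\leq1$. For $J=(j_1,\ldots,j_m)$, put $p_J(x):=\prod_i(T_{j_i}g_i)(x^{\alpha_i})$. With $e_i$ denoting the $i$th unit vector, \eqref{eq:key} becomes
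\[
p_J-\frac xn\,p_J'=\sum_{i=1}^m\frac{\alpha_ij_i}{n}\,p_{J+e_i}
+\Bigl(1-\sum_{i=1}^m\frac{\alpha_ij_i}{n}\Bigr)p_J.
\]
This is a convex combination if all $j_i\leq n$, and so $\prod_ig_i(x^{\alpha_i})\in\BF$.

(ii) The sign of $h^{(n)}$ was derived from $g_1$, $g_2$ and their first $n$ derivatives alone. Consequently, for each $N\geq1$, Theorem \ref{thm:main} remains true if $\BF$ is replaced by the class of non-negative $f\in C^N(0,\infty)$ with $(-1)^{n-1}f^{(n)}\geq0$ for $1\leq n\leq N$.

(iii) The bound $\alpha+\beta\leq1$ enters only through the last coefficient in \eqref{eq:key}. The example $g_1(x)=g_2(x)=x$ shows that it cannot be relaxed.
\end{remark}

We finally return to Ma's theorem. The necessity part does not depend on Theorem \ref{thm:main} and is included for completeness. It follows the classical characterization of inner products by the parallelogram law \cite{JvN} and the parallelogram inequality \cite{schoe52}. The constants $a_1,a_2$ are kept fixed, a point stressed in \cite{ma12}.

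\begin{proof}[Proof of Theorem \ref{thm:ma}]
Sufficiency is the case $g_i(x)=1-\eee^{-a_ix}$, $\alpha=\beta=\frac12$ of Corollary \ref{cor:variogram}.

For necessity, take the points $0,\xi+\eta,\xi,\eta$ with the weights $1,1,-1,-1$ in \eqref{eq:variogram}. This shows that every variogram $\psi$ with $\psi(0)=0$ satisfies
\begin{equation}\label{eq:four}
\psi(\xi+\eta)+\psi(\xi-\eta)\leq2\psi(\xi)+2\psi(\eta).
\end{equation}
Suppose that $\Gamma$ is a variogram. Homogeneity gives $\gamma(0)=0$, so $\Gamma(0)=0$, and \eqref{eq:four} with $\eta=\xi$ yields $\Gamma(2^n\xi)\leq4^n\Gamma(\xi)$. It follows that $\gamma\geq0$, for $\gamma(\xi)<0$ would make $\Gamma(t\xi)$ grow exponentially in $t$. Next,
\[
q(\xi):=\gamma^2(\xi)=\lim_{t\downarrow0}\frac{\Gamma(t\xi)}{a_1a_2t^2}
\]
is a variogram with $q(2\xi)=4q(\xi)$. Using \eqref{eq:four} for $q$ with the pair $(\xi+\eta,\xi-\eta)$ in place of $(\xi,\eta)$ gives the reverse of \eqref{eq:four}. Hence $q$ obeys the parallelogram law.

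Put $B(\xi,\eta):=\frac14(q(\xi+\eta)-q(\xi-\eta))$. Then $B$ is symmetric, $B(\xi,\xi)=q(\xi)$ and $B(0,\eta)=0$. The parallelogram law gives $B(\xi+\zeta,\eta)+B(\xi-\zeta,\eta)=2B(\xi,\eta)$, so $B$ is additive in each variable. Since
\[
0\leq q(t\xi\pm\eta)=t^2q(\xi)\pm2B(t\xi,\eta)+q(\eta),\qquad t\geq0,
\]
the additive function $t\mapsto B(t\xi,\eta)$ is bounded on $[0,1]$ and therefore linear. Thus $q(\xi)=Q\xi\cdot\xi$ for a positive semidefinite matrix $Q$, and $\gamma(\xi)=|Q^{1/2}\xi|$.
\end{proof}

\end{document}
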